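\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{ex}{Example}
\def\bp{\boldsymbol{p}}
\def\by{\boldsymbol{y}}
\def\hp{\widehat{\boldsymbol{p}}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cC{\mathcal{C}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\cJ{\mathcal{J}}
\def\KL{\mathrm{KL}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Lower Bounds on the Volume of Confidence Regions\\ for the Multinomial Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence regions for categorical data are usually balls in a divergence. This paper determines how far such regions are from the minimum average volume regions of Malloy, Tripathy and Nowak, for $n$ samples over $k$ categories with $k\to\infty$ and $n/k\to\infty$. We compute the minimal volume, and show that Kullback--Leibler and Pearson regions exceed it by a factor of about $\exp(k^2/4n)$, even when the radius is calibrated exactly at every parameter. Among smooth divergences of at most quadratic growth, the best possible factor is about $\exp(k^2/8n)$. All of these regions are therefore asymptotically optimal if and only if $n\gg k^2$. Adding one half to every count moves the threshold for the Kullback--Leibler region to exactly $n\gg k^{5/3}$, and no choice of divergence and pseudo-count moves it further. Sanov-type regions, whose radius does not depend on the parameter, lose a factor of at least $1.07^k$ however large $n$ is.
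\end{abstract}

\section{Introduction}

This paper gives sharp lower bounds on the volume of confidence regions for a multinomial parameter with many categories. We compute the smallest average volume that any region can have, and we determine how far the classical regions remain from it.

Let $\hp$ be the empirical distribution of $n$ independent draws from an unknown $\bp$ in the probability simplex $\Delta_k$. A confidence region at level $1-\delta$ assigns to each outcome $\hp$ a measurable set $\cC(\hp)\subset\Delta_k$ such that
\begin{equation}\label{eq:cover}
\PP_{\bp}\big(\bp\in\cC(\hp)\big)\ge 1-\delta\qquad\text{for all }\bp\in\Delta_k .
\end{equation}

Malloy, Tripathy and Nowak \cite{mtn} proved that the volume, averaged over outcomes, is minimized by the \emph{level-set} regions of Chafa\"i and Concordet \cite{cc}, which descend from the binomial constructions of Sterne \cite{sterne} and Crow \cite{crow}. Their theorem identifies the minimizer, but it does not give the value of the minimum or say how much is gained. The size of the gain matters because the optimal regions are awkward to use. They can be disconnected \cite{lin22}, deciding whether two of them meet takes a dedicated algorithm \cite{lin26}, and the known exact membership tests take time exponential in $k$ \cite{resin,abraham}. In practice one uses a ball in a divergence. Indeed, \cite{mtn} uses Pearson's statistic as a first approximation, encloses the optimal region in a Kullback--Leibler (KL) ball, and leaves large samples to asymptotic methods.

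For fixed $k$ the relevant statistics share a $\chi^2$ limit \cite{cr,resin}, and little is lost. To our knowledge, earlier comparisons of their volumes are numerical and concern a few categories \cite{medak,cc,resin}, while analytic expansions of the volume of likelihood regions keep the dimension fixed \cite{datta}. For large $k$, a line of work has sharpened Sanov's inequality and so reduced the radius of the KL ball \cite{mardia,agrawal,guo}. That work does not compare the resulting regions with the optimum.

We make this comparison for $k\to\infty$ and $n/k\to\infty$, with no other condition on the rates. We allow the radius to be the smallest valid one at each $\bp$, so the lower bounds cannot be avoided by proving a better concentration inequality. The logarithm of the excess volume is a constant times $k^2/n$, and the constant depends on the divergence only through one third derivative. It equals $1/4$ for both KL and Pearson regions, and its least value is $1/8$. If pseudo-counts are allowed, the constant vanishes for the KL ball around the add-one-half estimator of Krichevsky and Trofimov \cite{kt}. A second obstruction then appears, caused by categories with bounded expected counts. It affects every divergence and pseudo-count we consider, and it disappears exactly when $n\gg k^{5/3}$.

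The proof starts from the double counting identity of \cite{mtn}, which turns volume into a count of lattice points. The logarithm of this count grows by about one for each unit of the critical value, whereas the statistic fluctuates on the scale $\sqrt k$. A central limit theorem is therefore too coarse, and we need distribution functions to within $o(k^{-1/2})$. The tools are classical. Poisson conditioning with Fourier inversion is standard for multinomial sums \cite{holst,mjm}. The size of a smallest set of given probability is estimated as in Strassen \cite{strassen}, and lattice points are counted with a maximum entropy distribution as in Barvinok and Hartigan \cite{bh}. We prove the versions that we need.

\section{Preliminaries}

Let $\Delta_{k,n}$ be the set of empirical distributions. We identify $\hp$ with its vector of counts $\by=n\hp$. Let $\mu$ be Lebesgue measure in the coordinates $p_1,\dots,p_{k-1}$, and write
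\[
V(\cC)=\sum_{\hp\in\Delta_{k,n}}\mu(\cC(\hp)).
\]
The average volume is $V(\cC)/|\Delta_{k,n}|$. The boundary of the simplex has measure zero, so in volume computations all $p_i$ are positive.

\begin{obs}[\cite{mtn}]\label{obs}
Let $\cS(\bp)=\{\hp:\bp\in\cC(\hp)\}$ be the \emph{covering collection} of $\cC$. Exchanging sum and integral gives $V(\cC)=\int|\cS(\bp)|\,d\bp$. Hence the least value of $V(\cC)$ subject to \eqref{eq:cover} is
\[
V^\star=\int|\cS^\star(\bp)|\,d\bp ,
\]
where $\cS^\star(\bp)$ collects outcomes in decreasing order of $\PP_{\bp}$ until its probability reaches $1-\delta$.
\end{obs}

\begin{defi}\label{def:div} Divergence region.
A \emph{generator} is a convex function $f:[0,\infty)\to[0,\infty)$, smooth near $1$, with $f(1)=f'(1)=0$, $f''(1)=1$, and $f(x)=O(x^2)$ as $x\to\infty$. Given a generator, a pseudo-count $a\ge0$ and a measurable radius $r(\bp)$, the divergence region is
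\[
\cC(\hp)=\Big\{\bp:\ \sum_{i=1}^k p_i\,f\Big(\frac{n\widehat p_i+a}{np_i}\Big)\le r(\bp)\Big\}.
\]
The region is \emph{exactly calibrated} if each $r(\bp)$ is the least number for which \eqref{eq:cover} holds at $\bp$. In that case we denote its covering collection by $\cS_{f,a}(\bp)$ and write $V_{f,a}=V(\cC)$.
\end{defi}

Every valid radius gives $V(\cC)\ge V_{f,a}$. We write $f_j=f^{(j)}(1)$ and
\[
\gamma=1+f_3,\qquad \omega=\gamma+2a-1 .
\]
The power divergences of Cressie and Read \cite{cr} have $f''(x)=x^{\gamma-1}$, and are generators for $-1<\gamma\le1$. The KL divergence is $\gamma=0$, with $f(x)=x\log x-x+1$, and Pearson's statistic is $\gamma=1$. For the KL generator with $a=1/2$, the sum in Definition~\ref{def:div} is an increasing affine function of $\KL(\widetilde{\bp},\bp)$, where $\widetilde p_i=(y_i+1/2)/(n+k/2)$.

Throughout, $\delta\in(0,1)$, $f$ and $a$ are fixed. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on these. Limits are taken along any sequence with
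\[
k\to\infty\qquad\text{and}\qquad m:=n/k\to\infty .
\]
Put $d=(k-1)/2$. Let $\Xi$ be a Gamma$(d,1)$ variable, that is, half of a $\chi^2_{k-1}$ variable, and let $t_0=k/2+O(\sqrt k)$ be its $(1-\delta)$-quantile. The letters $G,G_1,G_2,\dots$ denote independent standard normal variables, with density $\varphi$. Finally, set
\[
V_0=\frac{(2\pi n t_0)^{d}}{\Gamma(d+1)}\cdot\frac{\Gamma(3/2)^k}{\Gamma(3k/2)},
\qquad\qquad
\rho=\frac{k^{5/2}}{n^{3/2}}=o\Big(\frac{k^2}{n}\Big).
\]

\section{Results}

Our main result evaluates the minimal volume and the loss of every divergence region.

\begin{thm}\label{thm:main}
The minimal volume satisfies
\begin{equation}\label{eq:main1}
\log\frac{V^\star}{V_0}=-\frac{k^2}{4n}+O(\rho)+o(1).
\end{equation}
For every generator $f$ and pseudo-count $a$,
\begin{align}
\log\frac{V_{f,a}}{V^\star}&=\frac{\gamma^2+(\gamma+2a-1)^2}{4}\cdot\frac{k^2}{n}+O(\rho)+o(1),\label{eq:main2}\\
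\log\frac{V_{f,a}}{V^\star}&\ge c\rho-o(1).\label{eq:main3}
\end{align}
\end{thm}

\begin{cor}
If $(\gamma,a)\ne(0,1/2)$, then $V_{f,a}/V^\star\to1$ if and only if $n/k^2\to\infty$. If $(\gamma,a)=(0,1/2)$, then $V_{f,a}/V^\star\to1$ if and only if $n/k^{5/3}\to\infty$.
\end{cor}
\begin{proof}
In the first case the coefficient in \eqref{eq:main2} is positive, and $\rho=o(k^2/n)$. In the second case the logarithm lies between $c\rho-o(1)$ and $C\rho+o(1)$, and $\rho=(k^{5/3}/n)^{3/2}$.
\end{proof}

\begin{ex}
The coefficient of $k^2/n$ in \eqref{eq:main2} takes the following values. For $a=0$ it equals $\frac18+\frac12(\gamma-\frac12)^2$, so the power divergence of order $1/2$ is best.
\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
Region & $\gamma$ & $a$ & Coefficient\\
\midrule
Hellinger & $-1/2$ & $0$ & $5/8$\\
KL & $0$ & $0$ & $1/4$\\
Power divergence of order $1/2$ & $1/2$ & $0$ & $1/8$\\
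Order recommended in \cite{cr} & $2/3$ & $0$ & $5/36$\\
Pearson & $1$ & $0$ & $1/4$\\
KL, add one & $0$ & $1$ & $1/4$\\
KL, add one half & $0$ & $1/2$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
\end{ex}

The rest of this section proves Theorem~\ref{thm:main}. We study one category, combine $k$ of them, count the covering collections at a fixed $\bp$, and integrate over $\bp$.

\subsection{A Single Category}

Let $P_\lambda$ be the Poisson mass function with mean $\lambda$, let $\ell_\lambda=-\log P_\lambda$, and let $H(\cdot)$ denote entropy. For integers $y\ge0$ and $\lambda\ge1$ put
\[
\tau_\lambda(y)=\lambda f\big((y+a)/\lambda\big).
\]
For $\lambda<1$, let $\tau_\lambda$ be the same expression minus its minimum over $y$. Fix a small $\theta_0>0$. For $(\beta,\theta)$ in the rectangle $\Theta=[1/8,4]\times[-\theta_0,\theta_0]$, define the distribution
\[
Q_\lambda^{\beta,\theta}(y)=\frac{\exp\big(-\beta[\tau_\lambda(y)-\theta(y-\lambda)]\big)}{Z_\lambda(\beta,\theta)},\qquad y=0,1,2,\dots,
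\]
where $Z_\lambda$ is the normalizing constant. Let $x_\theta$ solve $f'(x_\theta)=\theta$, and put
\[
\zeta(\theta)=\theta(x_\theta-1)-f(x_\theta)=\frac{\theta^2}2+O(|\theta|^3),\qquad
b(\theta)=\frac{5f'''(x_\theta)^2}{24f''(x_\theta)^3}-\frac{f''''(x_\theta)}{8f''(x_\theta)^2}.
\]

Suppose that an integer variable $Y$ has mass function $q$ and variance $\sigma^2\ge c$, and that $U=U(Y)$ has mean $1/2$. Write $z=z(y)=(y-\E Y)/\sigma$. We call $(Y,U)$ \emph{nearly Gaussian} if
\begin{equation}\label{eq:G}
|\sigma q(y)-\varphi(z)|+\sigma q(y)\,(1+U(y)^2)\,\big|U(y)-z^2/2\big|\le C\sigma^{-1}e^{-c|z|}\qquad\text{for all }y\in\mathbb Z,
\end{equation}
where the second term is zero if $q(y)=0$. Let $F:\mathbb R^2\to\mathbb C$ satisfy $|F(x)|\le K(1+|x|)^3$ and $|\nabla F(x)|\le K(1+|x|)^2$. Then \eqref{eq:G} implies
\begin{equation}\label{eq:M}
\big|\E F(U,z(Y))-\E F(G^2/2,G)\big|\le CK/\sigma .
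\end{equation}
To see this, replace $U$ by $z^2/2$, then $q$ by $\varphi/\sigma$, and then the Riemann sum by its integral.

\begin{lem}\label{lem:cell}
The following hold uniformly in $\lambda>0$ and $(\beta,\theta)\in\Theta$.

\emph{i)} For $Y\sim P_\lambda$ we have $|\Var\ell_\lambda(Y)-\frac12|\le C/(1+\lambda)$, $|\Var\tau_\lambda(Y)-\frac12|\le C/\lambda$, and
\begin{align*}
H(P_\lambda)&=\tfrac12+\tfrac12\log(2\pi(1+\lambda))-\frac{7/12}{1+\lambda}+O((1+\lambda)^{-2}),\\
\E\tau_\lambda(Y)&=\tfrac12+\frac{a^2/2+(1+3a)f_3/6+f_4/8}{1+\lambda}+O((1+\lambda)^{-2}).
\end{align*}

\emph{ii)} With a remainder satisfying $|R_\lambda|\le C(1+\lambda)^{-2}$ and $|\nabla R_\lambda|\le C(1+\lambda)$,
\[
\log Z_\lambda(\beta,\theta)=\frac12\log\frac{2\pi(1+\lambda)}{\beta f''(x_\theta)}+\beta\lambda\zeta(\theta)-\beta a\theta+\frac{b(\theta)/\beta-1/2}{1+\lambda}+R_\lambda(\beta,\theta).
\]

\emph{iii)} Write $Q=Q_\lambda^{\beta,\theta}$. For $\lambda\ge1$, the functions $\ell_\lambda$ and $\tau_\lambda$ under $P_\lambda$, and $-\log Q$ under $Q$, give nearly Gaussian pairs once they are shifted to have mean $1/2$. The standard deviation of $Q$ is $\asymp\sqrt\lambda$ and equals $\sqrt{\lambda/(\beta f''(x_\theta))}+O(1)$. For $\lambda<1$, both $Y$ and $\log Q(Y)$ have bounded second moments under $Q$.
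\end{lem}

\begin{proof}
The assumptions on $f$ give $f(x)\le C(x-1)^2$ for all $x\ge0$.

\emph{Bounded $\lambda$.} Let $\lambda<1$. The minimum defining $\tau_\lambda$ is attained at $y\in\{0,1\}$. It is attained at $0$ if $a\ge\lambda$, and otherwise $\tau_\lambda(0)\le f(0)$. By convexity, the increments of $\tau_\lambda$ from $y=2$ on are at least $f(2)>0$. Thus
\begin{equation}\label{eq:small}
f(2)\,(y-2)_+\le\tau_\lambda(y)\le C(1+y^2/\lambda).
\end{equation}
Under $P_\lambda$ this gives $\E\tau_\lambda\le C$ and $\E\tau_\lambda^2\le C/\lambda$. Also $\E\ell_\lambda^2\le C$, since $\lambda\log^2\lambda$ is bounded. For $\theta_0\le f(2)/2$ we have $\tau_\lambda(y)-\theta(y-\lambda)\ge\tau_\lambda(y)/2-C$. Hence $Z_\lambda\asymp1$, and each moment of $Y$ and $\tau_\lambda$ is bounded under $Q$. This proves the lemma for $\lambda<1$. If $\lambda$ lies in a bounded subset of $[1,\infty)$, then $P_\lambda$ and $Q$ have uniform exponential tails and put mass at least $c$ on both $0$ and $1$, so the claims hold after enlarging $C$. We may now assume that $\lambda$ is large.

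\emph{i)} The entropy formula restates $H(P_\lambda)=\frac12\log(2\pi e\lambda)-\frac1{12\lambda}+O(\lambda^{-2})$ \cite{evans}. The degree five Taylor polynomial of $f$ at $1$ has error $O((x-1)^6)$ on all of $[0,\infty)$. The moments of $Y+a-\lambda$ of orders $2,\dots,6$ are
\[
\lambda+a^2,\qquad(1+3a)\lambda+O(1),\qquad3\lambda^2+O(\lambda),\qquad O(\lambda^2),\qquad O(\lambda^3),
\]
which gives $\E\tau_\lambda$. With $z=(Y-\lambda)/\sqrt\lambda$, the formulas of Taylor and Stirling show that, up to errors of $L^2$ norm $O(1/\lambda)$,
\begin{equation}\label{eq:cubic}
\tau_\lambda\approx\frac{z^2}2+\frac{az+f_3z^3/6}{\sqrt\lambda},\qquad
\ell_\lambda-\frac12\log(2\pi\lambda)\approx\frac{z^2}2+\frac{z/2-z^3/6}{\sqrt\lambda}.
\end{equation}
The variance bounds follow, because $\Var(z^2/2)=\frac12+\frac1{4\lambda}$ and the odd moments of $z$ are $O(\lambda^{-1/2})$.

\emph{ii)} Put $x=(y+a)/\lambda$ and $f_\theta(x)=f(x)-\theta(x-1)+\zeta(\theta)$. This function is convex, with minimum $0$ at $x_\theta$, and
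\[
\tau_\lambda(y)-\theta(y-\lambda)=\lambda f_\theta(x)-\lambda\zeta(\theta)+a\theta .
\]
Let $\bar\sigma^2=\lambda/(\beta f''(x_\theta))$ and $z=\lambda(x-x_\theta)/\bar\sigma$. For $|z|\le\lambda^{1/6}$, Taylor's formula gives
\begin{equation}\label{eq:laplace}
e^{-\beta\lambda f_\theta(x)}=e^{-z^2/2}\Big(1+\sum_{j=1}^3\lambda^{-j/2}\pi_j(z)+O\big(\lambda^{-2}(1+z^{12})\big)\Big).
\end{equation}
Here the $\pi_j$ are polynomials with bounded coefficients, $\pi_1$ and $\pi_3$ are odd, and $\E\pi_2(G)=b(\theta)/\beta$ as in Laplace's method. By convexity the left side is at most $Ce^{-c|z|}$ everywhere, so the range $|z|>\lambda^{1/6}$ is negligible. By Poisson summation, the sum over $y\in\mathbb Z$ of $e^{-z^2/2}$ times a polynomial differs from its integral by less than any power of $1/\lambda$. Therefore
\[
\sum_y e^{-\beta\lambda f_\theta(x)}=\sqrt{2\pi}\,\bar\sigma\Big(1+\frac{b(\theta)}{\beta\lambda}+O(\lambda^{-2})\Big),
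\]
which is the stated expansion. The partial derivatives of $\log Z_\lambda$ are $-\E_Q[\tau_\lambda-\theta(Y-\lambda)]$ and $\beta\E_Q[Y-\lambda]$. Both are $O(\lambda)$, as are the derivatives of the explicit terms.

\emph{iii)} First define $z$ as in \emph{i)} for $P_\lambda$ and as in \emph{ii)} for $Q$. Take $U$ to be $\tau_\lambda$, $\ell_\lambda-\frac12\log(2\pi\lambda)$ or $-\log Q-\frac12\log(2\pi\bar\sigma^2)$. For $|z|\le\lambda^{1/6}$, the bound \eqref{eq:G} follows from the formulas of Stirling and Taylor and from \eqref{eq:laplace}. Elsewhere, log-concavity gives $\sigma q\le Ce^{-c|z|}$. Since $|U|$ is at most $C(1+z^2)$ or $C+|\log(\sigma q)|$, the left side of \eqref{eq:G} is at most $Ce^{-c|z|}$ there. This is at most $C\sigma^{-1}e^{-c|z|/2}$, because $|z|>\lambda^{1/6}$.

The derivation of \eqref{eq:M} did not use exact centering. It shows that the true mean and standard deviation differ by $O(1)$ from those just used, and that $\E U=\frac12+O(1/\sigma)$. Exact centering thus changes $z$ by $O((1+|z|)/\sigma)$ and $U$ by $O(1/\sigma)$, which preserves \eqref{eq:G}.
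\end{proof}

\subsection{Conditioning on the Sample Size}

Write $\lambda_i=np_i$. Call category $i$ \emph{small} if $\lambda_i<1$ and \emph{large} otherwise. Call it \emph{good} if $\lambda_i\ge c_0m$, where $c_0>0$ is a constant chosen in Section~\ref{sec:avg}. Put $\epsilon=(\log m)^{-1/6}+k^{-1/4}$ and
\[
A=\sum_i\frac1{1+\lambda_i},\qquad B=\sum_i\frac1{(1+\lambda_i)^2},\qquad \cE=\sum_i e_\epsilon(\lambda_i),
\]
where $e_\epsilon(\lambda)=\mathbf 1\{\lambda<\epsilon\}+\min\{\epsilon,(1+\lambda)^{-2}\}$.

\begin{defi} Regular parameter.
We call $\bp$ \emph{regular} if at least $k/2$ categories are good and $A\le k/\sqrt{\log m}$. The set of regular parameters is $\cR$.
\end{defi}

All estimates for regular $\bp$ are uniform on $\cR$. There are at most $2A$ small categories, and on $\cR$ we eventually have
\begin{equation}\label{eq:AB}
k^2/(2n)\le A=o(k),\qquad A^2/k\le4\cE\le20B\le20A .
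\end{equation}
The first inequality is Jensen's. For the bound on $A^2/k$, let $x_i=1/(1+\lambda_i)$ and $\bar x=A/k\le\epsilon$. The indices with $x_i\ge\bar x/2$ carry at least half of $A$, and for these $2\bar xx_i\le4\min\{\epsilon,x_i^2\}$.

\begin{lem}\label{lem:cond}
Let $\bp$ be regular. Let $Y_1,\dots,Y_k$ be independent integer variables with variances $\sigma_i^2$ and $\sum_i\E Y_i=n$, and let $U_i=U_i(Y_i)$ have mean $1/2$. For large categories, assume that $\sigma_i^2\asymp\lambda_i$ and that $(Y_i,U_i)$ is nearly Gaussian. For small ones, assume $\sigma_i^2+\E|U_i|\le C$. Put $Y=\sum_iY_i$, $U=\sum_iU_i$ and $\sigma^2=\sum_i\sigma_i^2$.

\emph{i)} Let $\cJ$ be any set of small categories, and let $W=A+\sum_{i\notin\cJ}|\Var U_i-\frac12|$. Given $Y=n$, the $(1-\delta)$-quantile of $U$ is
\[
t_0+O\big(|\cJ|+W/\sqrt k\big)+o(1).
\]

\emph{ii)} If $\Var U_i\le C$ for all $i$, and $t=k/2+O(\sqrt k)$, then
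\[
\E\big[e^U;\ U\le t,\ Y=n\big]=(1+o(1))\,\frac{t^d}{\Gamma(d+1)\sqrt{2\pi\sigma^2}} .
\]
The same holds with $U<t$.
\end{lem}

\begin{proof}
Note that $\sigma^2\asymp n$. Let $h_i=\mathrm{Cov}(U_i,Y_i)/\sigma_i$ for large categories, so that $h_i=O(1/\sigma_i)$ by \eqref{eq:M}. Let $h_i=0$ for small ones. We compare
\[
\phi_i(s,u)=\E e^{\ii sU_i+\ii u(Y_i-\E Y_i)}\qquad\text{with}\qquad
\psi_i(s,u)=\E e^{\ii s(G^2/2+h_iG)+\ii u\sigma_iG}.
\]
Fix $M\ge1$ and consider $|s|\le M$, $|u|\le\pi$. Write $v=\sigma u$. The estimates below hold eventually for each $M$, with constants independent of $M$.

\emph{Step 1: one factor.} For a large category, remove the factor $e^{\ii s/2}$ from both functions and write $e^{\ii x}=1+\ii x-x^2/2+\chi(x)$. The two exponents have mean zero, and their variances differ by $s^2(\Var U_i-\frac12-h_i^2)$. Since $|\chi(x)|\le|x|^3$ and $|\chi'(x)|\le x^2$, we can apply \eqref{eq:M} to the remainder with $K=C(|s|+\sigma_i|u|)^3$. The term $h_iG$ changes its expectation by another $O(K/\sigma_i)$. Hence
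\[
|\phi_i-\psi_i|\le C\Big(s^2\big(|\Var U_i-\tfrac12|+\sigma_i^{-2}\big)+|s|^3/\sigma_i+\sigma_i^2|u|^3\Big).
\]
For a small category, both functions are within $C(s^2(1+\Var U_i)+u^2)$ of $e^{\ii s/2}$, and within $C(|s|+u^2)$ of $1$. We use the latter bound on $\cJ$. With $\xi=n^{-1/2}+A/n=o(1)$, summation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sum}
\sum_i|\phi_i-\psi_i|\le C\big(|\cJ||s|+Ws^2+\sqrt{kA}\,|s|^3+\xi(1+|v|^3)\big).
\end{equation}

\emph{Step 2: decay.} For a good category put $w=\sigma_iu$ and $r^2=s^2+w^2$. We claim that
\begin{equation}\label{eq:decay}
\max(|\phi_i|,|\psi_i|)\le(1+r^2)^{-c}.
\end{equation}
A Gaussian integral gives
\[
\big|\E e^{\ii sG^2/2+\ii wG}\big|=(1+s^2)^{-1/4}e^{-w^2/(2+2s^2)}\le(1+r^2)^{-1/4}.
\]
As $h_i\to0$, this proves the claim for $\psi_i$, in fact for all real $u$. For $\phi_i$ there are three ranges. If $r\le r_0$, a small constant, Taylor's formula gives $|\phi_i|\le1-cr^2$. Here we use that $(U_i,z(Y_i))$ has bounded third moments and a covariance matrix tending to $\mathrm{diag}(1/2,1)$. On any fixed range $r_0\le r\le r_1$, \eqref{eq:M} and the last display eventually give $|\phi_i|\le(1+r^2)^{-1/8}$. Finally, by \eqref{eq:G}, the sequence $q(y)e^{\ii sU_i(y)}$ is within $C(1+|s|)/\sigma_i$ in $\ell^1$ of $\sigma_i^{-1}\varphi(z)e^{\ii sz^2/2}$. The latter sequence has total variation at most $C(1+|s|)/\sigma_i$. Summation by parts gives $|\phi_i|\le C(1+M)/|w|$, which is at most $(1+r^2)^{-1/8}$ for $r\ge r_1(M)$. This proves \eqref{eq:decay}.

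Good categories have $w^2\ge cv^2/k$. So any product of factors $\phi_i$ or $\psi_i$ that includes at least $k/5$ good categories has modulus at most
\begin{equation}\label{eq:env}
(1+s^2)^{-ck}(1+v^2/k)^{-ck}.
\end{equation}

\emph{Step 3: inversion.} Fourier inversion in $u$ gives
\begin{align*}
\int_{|v|\le\pi\sigma}\prod_i\phi_i\,dv&=2\pi\sigma\,\E[e^{\ii sU};Y=n],\\
\int_{\mathbb R}\prod_i\psi_i\,dv&=\sqrt{2\pi}\,\E\Big[e^{\ii s\sum_i(G_i^2/2+h_iG_i)}\,\Big|\,\sum_i\sigma_iG_i=0\Big]
=\frac{\sqrt{2\pi}}{(1-\ii s)^{d}}\exp\Big(\frac{-s^2|h'|^2}{2(1-\ii s)}\Big).
\end{align*}
Here $h'$ is the projection of $(h_i)$ onto the conditioning hyperplane. Since $|h'|^2\le CA$, the last exponential is $1+O(As^2)$. Exchange the factors one at a time, using \eqref{eq:sum} and \eqref{eq:env}. By \eqref{eq:env}, the range $|v|>\pi\sigma$ of the second integral contributes at most $C\sigma^{-1}(1+s^2)^{-ck}$. At $s=0$ we obtain $\PP(Y=n)=(1+O(\xi))/\sqrt{2\pi\sigma^2}$. Dividing by this probability gives
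\begin{equation}\label{eq:cf}
\big|\E[e^{\ii sU}\mid Y=n]-\E e^{\ii s\Xi}\big|\le C(1+s^2)^{-ck}\big(|\cJ||s|+Ws^2+\sqrt{kA}\,|s|^3+\xi\big).
\end{equation}

\emph{Step 4: the quantile.} Put $K_1=|\cJ|+W/\sqrt k$. Split the categories into two groups, each with at least $k/5$ good ones. By \eqref{eq:env} at $s=0$, the total count in either group takes no value with probability above $C/\sigma$. Hence, given $Y=n$, the law of the other group is at most $C$ times its unconditional law. It follows that
\[
\E\big[\,|U-k/2|\;\big|\;Y=n\big]\le C(\sqrt{k+W}+|\cJ|)\le C(\sqrt k+K_1).
\]
If $K_1\ge c_1\sqrt k$, where $c_1$ is a small constant, Markov's inequality proves \emph{i)}.

Otherwise the left side of \eqref{eq:cf} is also at most $C\sqrt k|s|$. Esseen's inequality \cite[XVI.3]{feller} bounds the distance between the two distribution functions by a constant times the sum of two terms. The first is the integral over $[-M,M]$ of that left side divided by $|s|$. The second is $1/M$ times the maximal density of $\Xi$, which is $O(k^{-1/2})$. Use the bound $C\sqrt k|s|$ for $|s|\le\xi/\sqrt k$, and \eqref{eq:cf} elsewhere. This gives
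\[
\sqrt k\,\sup_t\big|\PP(U\le t\mid Y=n)-\PP(\Xi\le t)\big|\le C\Big(K_1+\sqrt{A/k}+\sqrt k\,\xi\log\frac1\xi+\frac1M\Big).
\]
By \eqref{eq:AB} we have $n/A\le2m^2$, so
\[
\sqrt k\,\xi\log\frac1\xi\le\sqrt{\frac kn}\log n+\frac A{\sqrt k}\cdot\frac{\log(2m^2)}m=o\Big(1+\frac A{\sqrt k}\Big).
\]
Indeed, the first term is at most $n^{-1/4}\log n$ if $n\ge k^2$, and at most $C(A/\sqrt k)^{1/2}k^{-1/4}\log k$ otherwise. Since $M$ is arbitrary, the distribution functions differ by at most $(CK_1+o(1))/\sqrt k$. The density of $\Xi$ is at least $c/\sqrt k$ within distance $\sqrt k$ of $t_0$, so \emph{i)} follows if $c_1$ is small enough.

\emph{Step 5: the local estimate.} In \emph{ii)}, take $\cJ=\emptyset$. Then \eqref{eq:M} gives $W\le C\sqrt{kA}=o(k)$, and the integral of \eqref{eq:cf} over $[-M,M]$ is $o(k^{-1/2})$. So for every continuous integrable $F$ with compactly supported Fourier transform,
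\[
\E[F(U-t)\mid Y=n]=\E F(\Xi-t)+o(k^{-1/2}).
\]
For every $\eta>0$ there are such functions with $F_-(x)\le e^x\mathbf 1\{x\le0\}\le F_+(x)$ and $\int(F_+-F_-)\le\eta$ \cite{gv}. By continuity they also enclose $e^x\mathbf 1\{x<0\}$. As the density of $\Xi$ is $O(k^{-1/2})$, the last display extends to both of these functions. Finally, $\E[e^{\Xi-t};\Xi\le t]=e^{-t}t^d/\Gamma(d+1)\asymp k^{-1/2}$. Multiplying by $e^t\,\PP(Y=n)$ proves \emph{ii)}.
\end{proof}

\subsection{The Size of a Covering Collection}

Lemma~\ref{lem:cond} also counts lattice points. Suppose that $Y_i\sim q_i$ has full support on the nonnegative integers, and that $U_i=-\log q_i(Y_i)-H(q_i)+\frac12$. Then $\prod_iq_i(y_i)=\exp(k/2-\sum_iH(q_i)-U)$. Under the hypotheses of part \emph{ii)}, the number of outcomes with $U\le t$, or with $U<t$, is therefore
\begin{equation}\label{eq:count}
(1+o(1))\,\exp\Big(\sum_iH(q_i)-\frac k2\Big)\frac{t^d}{\Gamma(d+1)\sqrt{2\pi\sigma^2}} .
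\end{equation}
Put $T(\by)=\sum_i\tau_{\lambda_i}(y_i)$. It differs from $n$ times the sum in Definition~\ref{def:div} by a function of $\bp$ alone. Thus $\cS_{f,a}(\bp)=\{T\le t\}$, where $t$ is the $(1-\delta)$-quantile of $T$ under $\PP_{\bp}$. Our reference count is
\[
N(\bp,t)=\frac{t^d}{\Gamma(d+1)\sqrt{2\pi n}}\prod_i\sqrt{2\pi(1+\lambda_i)} .
\]

\begin{lem}\label{lem:count}
Let $\bp$ be regular, let $k/4\le t\le2k$, and put $\beta_0=k/(2t)$. Then
\[
\log\frac{|\{T\le t\}|}{N(\bp,t)}=\Big(\frac{b(0)}{\beta_0}-\frac12\Big)A-\frac{(2\beta_0a+f_3)^2}{8\beta_0}\,\frac{k^2}n+\sum_iR_{\lambda_i}(\beta_0,0)+O(\cE)+o(1).
\]
\end{lem}

\begin{proof}
Let $\Psi(\beta,\theta)=\beta t+\sum_i\log Z_{\lambda_i}(\beta,\theta)$. By Lemma~\ref{lem:cell},
\[
\Psi=\tfrac12\sum_i\log(2\pi(1+\lambda_i))+\Psi_0+\sum_iR_{\lambda_i},
\]
where
\[
\Psi_0=\beta t-\frac k2\log\beta+\beta n\zeta(\theta)-k\Big(\beta a\theta+\frac12\log f''(x_\theta)\Big)+\Big(\frac{b(\theta)}\beta-\frac12\Big)A .
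\]
On $\Theta$, both $\Psi$ and $\Psi_0$ exceed their values at $(\beta_0,0)$ by at least $ck(\beta-\beta_0)^2+cn\theta^2-CA$. Their minimizers therefore lie within $C\sqrt{A/k}\le C\epsilon^{3/2}$ of $(\beta_0,0)$, and are interior. By the two bounds on $R_\lambda$, a move of this size changes $\sum_iR_{\lambda_i}$ by at most
\begin{equation}\label{eq:R}
C\sum_i\min\{\epsilon^{3/2}(1+\lambda_i),(1+\lambda_i)^{-2}\}\le C\cE .
\end{equation}
So in computing $\min\Psi$ we may freeze the remainders at $(\beta_0,0)$, at a cost of $O(\cE)$.

Next we minimize $\Psi_0$. For fixed $\beta$,
\[
\Psi_0(\beta,\theta)-\Psi_0(\beta,0)=\tfrac12\beta n\theta^2-k\theta(\beta a+f_3/2)+O(n|\theta|^3+k\theta^2+A|\theta|).
\]
The minimum is attained at some $\theta=O(k/n)$, and by \eqref{eq:AB} it equals
\[
-\frac{(2\beta a+f_3)^2}{8\beta}\,\frac{k^2}n+O(A^2/k).
\]
What remains is $\beta t-\frac k2\log\beta$, which has second derivative at least $ck$ and minimizer $\beta_0$, plus a function of $\beta$ with Lipschitz constant $O(A)$. Its minimum is within $O(A^2/k)=O(\cE)$ of its value at $\beta_0$. Hence
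\[
\min\Psi_0=\frac k2-\frac k2\log\beta_0+\Big(\frac{b(0)}{\beta_0}-\frac12\Big)A-\frac{(2\beta_0a+f_3)^2}{8\beta_0}\,\frac{k^2}n+O(\cE).
\]

Now let $(\beta,\theta)$ minimize $\Psi$, and take $q_i=Q_{\lambda_i}^{\beta,\theta}$. The equations $\nabla\Psi=0$ say that $\sum_i\E Y_i=n$ and $\E T=t$. It follows that $\sum_iH(q_i)=\min\Psi$, and that $U=\beta(T-t)+k/2$ on $\{Y=n\}$. Lemma~\ref{lem:cell}\,\emph{iii)} supplies the hypotheses of Lemma~\ref{lem:cond}\,\emph{ii)} and gives $\sigma^2=(1+o(1))n/\beta_0$. Apply \eqref{eq:count} with threshold $k/2$. The result follows because $\beta_0^{-k/2}\beta_0^{1/2}(k/2)^d=t^d$.
\end{proof}

We can now compare the two covering collections at a single parameter. Define
\[
D(\lambda)=\KL(P_\lambda,Q_\lambda^{1,0})=\E_{P_\lambda}\tau_\lambda+\log Z_\lambda(1,0)-H(P_\lambda)\ge0 .
\]
When we add the expansions in Lemma~\ref{lem:cell}, the terms in $f_4$ cancel. The coefficient of $1/(1+\lambda)$ is $\frac1{12}+\frac{a^2}2+\frac{(1+3a)f_3}6+\frac{5f_3^2}{24}$, which rearranges to give
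\begin{equation}\label{eq:D}
D(\lambda)=\Big(\frac{\gamma^2}{12}+\frac{\omega^2}8\Big)\frac1{1+\lambda}+O((1+\lambda)^{-2}).
\end{equation}

\begin{prop}\label{prop:point}
Uniformly over regular $\bp$,
\begin{align}
\log\frac{|\cS^\star(\bp)|}{N(\bp,t_0)}&=-\frac7{12}A+O\big(B+A/\sqrt k\big)+o(1),\label{eq:p1}\\
\log\frac{|\cS_{f,a}(\bp)|}{|\cS^\star(\bp)|}&=\sum_iD(\lambda_i)-\frac{\omega^2}8\,\frac{k^2}n+O\big(\cE+A/\sqrt k\big)+o(1).\label{eq:p2}
\end{align}
\end{prop}

\begin{proof}
Independent variables $Y_i\sim P_{\lambda_i}$, conditioned on $Y=n$, have the multinomial law. First take $U_i=\ell_{\lambda_i}-H(P_{\lambda_i})+\frac12$ and $\cJ=\emptyset$, so that $W\le CA$. By Lemma~\ref{lem:cond}, the quantile of $U$ is $t^\star=t_0+O(A/\sqrt k)+o(1)$. The size of $\cS^\star(\bp)$ lies between those of $\{U<t^\star\}$ and $\{U\le t^\star\}$. So \eqref{eq:count} gives
\begin{equation}\label{eq:star}
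\log|\cS^\star(\bp)|=\log\frac{t_0^d}{\Gamma(d+1)\sqrt{2\pi n}}+\sum_i\big(H(P_{\lambda_i})-\tfrac12\big)+O(A/\sqrt k)+o(1).
\end{equation}
With Lemma~\ref{lem:cell}\,\emph{i)}, this proves \eqref{eq:p1}.

Next take $U_i=\tau_{\lambda_i}-\E\tau_{\lambda_i}+\frac12$ and $\cJ=\{i:\lambda_i<k^{-1/4}\}$. Then $|\cJ|\le\cE$. Each other small category adds at most $Ck^{-1/4}\le C\epsilon$ to $W/\sqrt k$, so $W/\sqrt k\le C(\cE+A/\sqrt k)$. The quantile of $T$ is therefore
\[
t=t_0+\sum_i\big(\E\tau_{\lambda_i}-\tfrac12\big)+O(\cE+A/\sqrt k)+o(1).
\]
In particular $t-t_0=O(A)+o(1)$, and by \eqref{eq:AB},
\[
d\log(t/t_0)=t-t_0+O(\cE+A/\sqrt k)+o(1).
\]
Apply Lemma~\ref{lem:count}, where now $\beta_0=1+O(k^{-1/2}+A/k)$. By \eqref{eq:AB} and \eqref{eq:R}, replacing $\beta_0$ by $1$ on its right side costs $O(\cE+A/\sqrt k)$. Hence, up to the errors allowed in \eqref{eq:p2}, $\log|\cS_{f,a}(\bp)|$ equals
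\[
\log\frac{t_0^d}{\Gamma(d+1)\sqrt{2\pi n}}+\sum_i\big(\log Z_{\lambda_i}(1,0)+\E\tau_{\lambda_i}-\tfrac12\big)-\frac{\omega^2}8\,\frac{k^2}n .
\]
Subtracting \eqref{eq:star} proves \eqref{eq:p2}.
\end{proof}

\subsection{Averaging over the Simplex}\label{sec:avg}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Pi$ be the Dirichlet$(3/2,\dots,3/2)$ law, and put $L=\sum_i\log(1+1/\lambda_i)$. From the definitions,
\begin{equation}\label{eq:Pi}
N(\bp,t_0)\,d\bp=V_0\,e^{L/2}\,d\Pi .
\end{equation}
Under $\Pi$, $p_1$ is Beta$(3/2,3(k-1)/2)$. So $\E_\Pi[1/\lambda_1]=(3k-2)/n$. The density of $\lambda_1$ is at most $Cm^{-3/2}\sqrt\lambda$ everywhere, and at least $cm^{-3/2}\sqrt\lambda$ on $[0,m]$. Since $km^{-3/2}=\rho$, for bounded $\alpha$ we have
\begin{equation}\label{eq:marg}
\int_0^\infty\Big|F(\lambda)-\frac\alpha\lambda\Big|\sqrt\lambda\,d\lambda\le C
\quad\Longrightarrow\quad
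k\,\E_\Pi F(\lambda_1)=3\alpha\frac{k^2}n+O(\rho)+o(1).
\end{equation}
Dirichlet coordinates are negatively associated \cite{jp}. We use this in the following form: for monotone $F$,
\begin{equation}\label{eq:NA}
\log\E_\Pi e^{\sum_iF(\lambda_i)}\le k\log\E_\Pi e^{F(\lambda_1)}\le k\,\E_\Pi\big[e^{F(\lambda_1)}-1\big].
\end{equation}

\emph{Step 1: exponential moments.} For $s\in\{1/2,1\}$ and bounded real $\alpha,K$, we claim that
\begin{equation}\label{eq:mgf}
\log\E_\Pi e^{sL+\alpha A+KB}=3(s+\alpha)\frac{k^2}n+O(\rho)+o(1).
\end{equation}
The lower bound follows from Jensen's inequality and \eqref{eq:marg}. For the upper bound we may assume $K\ge0$. Apply H\"older's inequality to $e^{sL+KB}$ and $e^{\alpha A}$, with exponents $5/4$ and $5$, and then apply \eqref{eq:NA} and \eqref{eq:marg} to each factor. The integral in \eqref{eq:marg} converges, because its integrand is $O(\lambda^{-3/4})$ at zero and $O(\lambda^{-3/2})$ at infinity.

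\emph{Step 2: irregular parameters.} Let $\bp$ be arbitrary, and let $j$ maximize $\lambda_j$. Then $\lambda_j\ge m$, and $y_j$ is determined by the other counts. Since $\tau_\lambda\ge0$ and $Z_\lambda(1,0)\le C\sqrt{1+\lambda}$,
\begin{equation}\label{eq:crude}
|\{T\le t\}|\le e^t\prod_{i\ne j}Z_{\lambda_i}(1,0)\le e^{t+Ck}N(\bp,t_0).
\end{equation}
Binomial counts have variance at most $\lambda_i$, so \eqref{eq:small} and $f(x)\le C(x-1)^2$ give $\E_{\bp}T\le Ck$. By Markov's inequality the quantile of $T$ is at most $Ck$. Thus
\[
|\cS^\star(\bp)|\le|\cS_{f,a}(\bp)|\le e^{C_1k}N(\bp,t_0),
\]
with $C_1$ independent of $c_0$.

By negative association and a union bound, the $\Pi$-probability that fewer than $k/2$ categories are good is at most $2^k(Cc_0^{3/2})^{k/2}$. By Markov's inequality and \eqref{eq:NA} with $F(\lambda)=\log m/(2+2\lambda)$,
\[
\Pi\big(A>k/\sqrt{\log m}\big)\le\exp\big(-\tfrac12k\sqrt{\log m}+3k/\sqrt m\big).
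\]
Also $\E_\Pi e^L=e^{o(k)}$ by \eqref{eq:mgf}. So, by Cauchy--Schwarz, for any given $C_1$ we can choose $c_0$ such that eventually
\begin{equation}\label{eq:bad}
\E_\Pi\big[e^{C_1k+L/2};\ \cR^c\big]\le e^{-k}.
\end{equation}

\emph{Step 3: proof of \eqref{eq:main1} and \eqref{eq:main2}.} By Proposition~\ref{prop:point} and \eqref{eq:D}, each of the two collections satisfies
\[
\log\frac{|\cS(\bp)|}{N(\bp,t_0)}=\big(\alpha+O(k^{-1/2})\big)A-\alpha'\frac{k^2}n+O(B)+o(1)\qquad\text{on }\cR .
\]
Here $(\alpha,\alpha')=(-\frac7{12},0)$ for $\cS^\star$, and $(\alpha,\alpha')=(-\frac7{12}+\frac{\gamma^2}{12}+\frac{\omega^2}8,\frac{\omega^2}8)$ for $\cS_{f,a}$. Integrate the resulting upper and lower bounds, using Observation~\ref{obs}, \eqref{eq:Pi} and \eqref{eq:mgf}. Take $C_1>|\alpha|+1$. Then \eqref{eq:bad} shows that $\cR^c$ is negligible both for the true integrand and for its lower bound, because the main terms are $e^{o(k)}$. The perturbation of $\alpha$ costs $O(k^{3/2}/n)=O(\sqrt\rho\,m^{-1/4})=o(1+\rho)$. We obtain
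\[
\log\frac{\int|\cS(\bp)|\,d\bp}{V_0}=\Big(\frac32+3\alpha-\alpha'\Big)\frac{k^2}n+O(\rho)+o(1).
\]
The coefficient is $-\frac14$ for $\cS^\star$ and $-\frac14+\frac{\gamma^2+\omega^2}4$ for $\cS_{f,a}$, as claimed.

\emph{Step 4: proof of \eqref{eq:main3}.} This follows from \eqref{eq:main2} unless $\gamma=\omega=0$, so assume that $\omega=0$ and $a=1/2$.

We first show that $D(\lambda)>0$ for all $\lambda\ge\Lambda_0$, for some $\Lambda_0\ge1$. If $D(\lambda)=0$, then $Q_\lambda^{1,0}=P_\lambda$, and so
\[
\tau_\lambda(y+1)-\tau_\lambda(y)=\log\frac{y+1}\lambda\qquad\text{for all }y\ge0 .
\]
Suppose this holds along a sequence $\lambda\to\infty$. Taking $y=\lfloor x\lambda\rfloor$ gives $f'(x)=\log x$ wherever $f$ is differentiable, so $f$ is the KL generator on $(0,\infty)$. But for that generator the equation at $y=0$ reads $27/4=e^2$, which is false.

Let $\nu$ be the probability measure on $\cR$ with density proportional to $|\cS^\star(\bp)|$. By Step 3, $\cR$ carries a fraction $1-o(1)$ of $V^\star$. Jensen's inequality, \eqref{eq:p2} and the bound $A/\sqrt k\le2\sqrt{\cE}$ give
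\begin{equation}\label{eq:jensen}
\log\frac{V_{f,a}}{V^\star}\ge\E_\nu\sum_iD(\lambda_i)-C\,\E_\nu\big[\cE+\sqrt{\cE}\,\big]-o(1).
\end{equation}
By \eqref{eq:p1}, \eqref{eq:main1} and \eqref{eq:mgf} with $s=1$,
\[
\KL(\nu,\Pi)\le\log\E_\Pi(d\nu/d\Pi)^2\le C\rho+o(1),
\]
since the terms in $k^2/n$ cancel. The Gibbs variational inequality then gives, for bounded $X$,
\begin{equation}\label{eq:gibbs}
\E_\nu X\le C\rho+o(1)+\log\E_\Pi e^X .
\end{equation}

Take $X=\cE/\eta$ with $\eta>0$ fixed. The function $e_\epsilon$ is nonincreasing and bounded by $2$, and $\int e_\epsilon(\lambda)\sqrt\lambda\,d\lambda\to0$. So \eqref{eq:NA} gives $\log\E_\Pi e^X=o(\rho)$. As $\eta$ is arbitrary, $\E_\nu\cE=o(1+\rho)$, and hence $\E_\nu\sqrt{\cE}=o(1+\rho)$ as well.

Now let $J_\Lambda=|\{i:\lambda_i\le\Lambda\}|$, and take $X=J_{\Lambda_0}-J_\Lambda$ with $\Lambda>\Lambda_0$ fixed. Cauchy--Schwarz, \eqref{eq:NA} and the density bounds give $\log\E_\Pi e^X\le(C\Lambda_0^{3/2}-c\Lambda^{3/2})\rho$. For $\Lambda$ large enough, \eqref{eq:gibbs} yields $\E_\nu[J_\Lambda-J_{\Lambda_0}]\ge\rho-o(1)$. The function $D$ is nonnegative everywhere, and it is continuous and positive on $[\Lambda_0,\Lambda]$. So the first term on the right of \eqref{eq:jensen} is at least $c\rho-o(1)$, which proves \eqref{eq:main3}.
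\end{proof}

The proof explains both thresholds. Covering collections have size roughly proportional to $\prod_i\sqrt{p_i}$, so the average volume is governed by the Dirichlet$(3/2)$ law. Under this law $A$ is about $3k^2/n$, and the number of categories with bounded expected count is of order $\rho$. The first quantity measures the accumulated effect of skewness. The second counts the categories in which no divergence reproduces the Poisson weights.

\section{Discussion and Extensions}

\subsection{Relationship to Significance Testing}

The collection $\cS_{f,a}(\bp)$ is the acceptance set of an exact divergence test of the hypothesis $\bp$. If the alternative is drawn uniformly from the simplex, then $\hp$ is uniform on $\Delta_{k,n}$ \cite{mtn}. So \eqref{eq:p2} is also the logarithm of the ratio between the type II error of that test and the least possible one. By \eqref{eq:D}, its main term is
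\[
\frac{\gamma^2}{12}\,A+\frac{\omega^2}8\Big(A-\frac{k^2}n\Big).
\]
The two parts can be read from \eqref{eq:cubic}. Up to a constant, $\tau_\lambda-\ell_\lambda$ is approximately
\[
\frac1{\sqrt\lambda}\Big(\frac\gamma6(z^3-3z)+\frac\omega2z\Big).
\]
Pearson's acceptance set has the right center ($\omega=0$) and the wrong skewness. The KL acceptance set has the right skewness ($\gamma=0$) and the wrong center. After averaging, the two errors happen to cost the same. A pseudo-count can repair the center but not the skewness.

\subsection{Relationship to Sanov Confidence Regions}

A tail bound for $\KL(\hp,\bp)$ that is uniform in $\bp$, such as those of \cite{mardia,agrawal,guo}, yields a region $\{\bp:\KL(\hp,\bp)\le r\}$ in which $r$ depends only on $n$, $k$ and $\delta$. The outer bound in \cite[Theorem 2]{mtn} has the same form. The next result gives the limit of all such bounds. Define
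\[
\kappa=\sup_{\lambda>0}\ \E_{P_\lambda}\big[Y\log(Y/\lambda)\big].
\]
The inequality $x\log x-x+1\le(x-1)^2$ gives $\kappa\le1$. Taking $\lambda=1$ gives $\kappa\ge e^{-1}\sum_{y\ge2}\frac{\log y}{(y-1)!}>0.573$, so $\sqrt{2\kappa}>1.07$.

\begin{thm}\label{thm:sanov}
Let $V_{\KL}$ be the least value of $V(\cC)$ over confidence regions $\{\bp:\KL(\hp,\bp)\le r\}$ with constant radius. Then
\[
V_{\KL}/V^\star=(2\kappa)^{k/2+o(k)} .
\]
\end{thm}

\begin{proof}
Let $f$ be the KL generator and $a=0$, so that $n\KL(\hp,\bp)=\sum_i\lambda_if(y_i/\lambda_i)$. Categories with $p_i=0$ contribute nothing. For Poisson counts, each summand is nonnegative and has mean at most $\kappa$. Its variance is bounded, by Lemma~\ref{lem:cell} for $\lambda\ge1$, and because $\lambda\log^2\lambda$ is bounded for $\lambda<1$.

Consider a group of categories with total probability at most $1/2$. The Poisson total of the other categories takes no value with probability above $C/\sqrt n$, and $P_n(n)\asymp n^{-1/2}$. Hence the multinomial law of the group is at most $C$ times its Poisson law. By Chebyshev's inequality, the group's contribution to $n\KL(\hp,\bp)$ is within $k^{3/4}$ of its Poisson mean with probability $1-o(1)$, uniformly in $\bp$.

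Order the categories so that $p_1\ge p_2\ge\cdots$. The groups $\{2,4,\dots\}$ and $\{3,5,\dots\}$ each have probability at most $1/2$, and category $1$ contributes at most $1$ in expectation. So the least valid radius has $nr\le\kappa k+o(k)$. Conversely, fix $\lambda$ and give $k-1$ categories probability $\lambda/n$ each. They form a single such group, so $nr\ge k\,\E_{P_\lambda}[Y\log(Y/\lambda)]-o(k)$. Therefore $nr=\kappa k+o(k)$.

We have $0\le n\KL(\hp,\bp)-T\le2A$. For regular $\bp$, Lemma~\ref{lem:count} thus shows that the covering collection has size $(2\kappa)^{k/2}e^{o(k)}N(\bp,t_0)$. Irregular parameters are negligible by \eqref{eq:crude} and \eqref{eq:bad}. Integrating with \eqref{eq:Pi} and \eqref{eq:mgf} gives $V_{\KL}=(2\kappa)^{k/2}e^{o(k)}V_0$, and $V^\star=e^{o(k)}V_0$ by \eqref{eq:main1}.
\end{proof}

Any family of KL balls of constant radius that encloses the level-set regions is itself a confidence region. So however much the outer bound of \cite{mtn} is sharpened within this form, it overstates the average volume by a factor of at least $1.07^k$ once $k$ and $n/k$ are large.

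\subsection{The Cost in Samples}

Volume is a sensitive measure in high dimension, and it helps to restate the loss as a number of observations. Removing $j=O(k)$ samples lowers $\log V_0$ by $(1+o(1))jk/(2n)$ and lowers $\log|\Delta_{k,n}|$ by $(1+o(1))jk/n$. By \eqref{eq:main1}, it raises the logarithm of the minimal average volume by $jk/(2n)+o(1+k^2/n)$. Comparing with \eqref{eq:main2}, we find that for $k\ll n=O(k^2)$ an exactly calibrated divergence region wastes $(\gamma^2+\omega^2)k/2+o(k)$ samples. This is half a sample per category for KL and Pearson regions, a quarter for the power divergence of order $1/2$, and $o(1)$ for the add-one-half KL region.

\section{Summary}

The level-set regions minimize average volume \cite{mtn}. This paper evaluated that minimum for a growing number of categories, and measured the distance from it to the regions in common use. A KL ball of constant radius is exponentially too large, however fast $n/k$ grows. With exact calibration, a divergence ball around the empirical distribution becomes optimal precisely when $n\gg k^2$. With pseudo-counts, the best possible threshold is $n\gg k^{5/3}$, and the add-one-half KL region attains it.

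These results are asymptotic and keep the confidence level fixed. They do not cover bounded $n/k$, radii that depend on the data, or divergences outside Definition~\ref{def:div}.

\end{document}
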